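\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat g}

\begin{document}

\begin{center}
\LARGE On Convergence of Moments for Gaussian Process Surrogates: A Dichotomy Between One and Several Inputs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study when the moments of a kriging surrogate converge to those of the simulator it replaces. The correlation is squared exponential, the design is a random sample, and the simulator need not belong to the native space. With two or more inputs we show that uniform integrability need not be assumed: exponentially fast convergence in probability implies convergence of all moments at the same exponential rate. The bound is uniform in the input and over compact sets of length scales, so it covers estimated scales. With one input this implication fails for every order, and we determine the exact criterion, which then depends on the order. Polynomial collocation, the limit of infinite length scales, has an infinite first moment when there are two or more inputs.
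\end{abstract}

\section{Introduction}

Let $Y=g(X)$ be the output of an expensive simulator with a random input $X\in\R^d$. In uncertainty quantification one runs the simulator at $n$ random points, fits a surrogate $\hg_n$, and uses $Y_n=\hg_n(X)$ in place of $Y$. Steland \cite{St} asked when closeness in probability of such variables gives closeness of their moments. He showed that uniform integrability suffices, and discussed kriging with a regression trend and squared exponential correlation, as used in \cite{DSD}, as an application. This leaves open whether that surrogate is uniformly integrable. Kriging weights are signed and have heavy tails, and the moments of $Y_n$ average over all designs, including nearly degenerate ones.

For $g$ in the native space of the kernel, the predictor is bounded and exponential error bounds are known \cite{We,RZ}. But that space contains only entire functions; see \cite{KO} for a recent critique of this kernel. Error bounds outside the native space, such as \cite{Te,WBG}, mostly concern kernels of finite smoothness and involve the mesh ratio of the design. For the squared exponential kernel in one variable, Platte and Driscoll \cite{PD} described the Runge region for equispaced nodes, and Yarotsky \cite{Ya} proved convergence for arbitrary nodes when $g$ is analytic in a sufficiently large domain. We are not aware of a sharp criterion for moments in any dimension.

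The answer depends on the dimension. For $d\ge2$ and $b>0$, our main result (Theorem~\ref{ThB}) gives
\[
e^{bn^{1/d}}|Y_n-Y|\stackrel{P}{\to}0
\quad\Longrightarrow\quad
e^{b'n^{1/d}}\Bigl(\E\sup_{x,\ell}|\hg_{n,\ell}(x)-g(x)|^r\Bigr)^{1/r}\to0
\]
for all $b'<b$ and all $r<\infty$, where $\ell$ ranges over any compact set of length scales. The theorem also identifies the simulators for which this happens. For smooth $g$, convergence in probability without a rate still gives convergence of all moments on a part of the input space determined by the design law. For $d=1$ the displayed implication fails for every $r$, and Theorem~\ref{ThA} gives the correct criterion.

The region of analyticity that matters is described by a complex Monge--Amp\`ere equation. The link between interpolation determinants and this equation comes from Berman, Boucksom and Witt Nystr\"om \cite{BBW} and, for random points, from Berman \cite{Be}. Potential theory describes typical designs, whereas moments also depend on rare ones. Our main tool for the latter is Lemma~\ref{sorted}. It shows that, for $d\ge2$, the tails which could destroy a given moment are carried by a bounded number of weights. Smoothness of $g$ makes those weights cancel.

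\section{Criteria for one input variable}

\subsection{The kriging surrogate}

The following setting is used for all $d\ge1$. Let $\mu$ be a probability measure on $\R^d$ with compact support $D$ and a density in $L^q$ for some $q>1$. Let $X,X_1,X_2,\dots$ be independent with law $\mu$, and let $g:D\to\R$ be continuous. We say that $g$ \emph{extends to} an open set $O\subset\C^d$ if some holomorphic function on $O$ equals $g$ on $D\cap O$.

Fix a finite-dimensional space $\calT$ of real polynomials, possibly $\{0\}$. For $\ell\in(0,\infty)^d$, let $\hg_n=\hg_{n,\ell}$ be the best linear unbiased predictor from $g(X_1),\dots,g(X_n)$ under a working model with mean in $\calT$ and correlation $\exp(-\sum_j(x_j-x_j')^2/\ell_j^2)$. It is almost surely well defined for large $n$. Put
\[
Y=g(X),\qquad Y_n=Y_n(\ell)=\hg_{n,\ell}(X).
\]
Expectations are taken over both the input and the design.

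Write $\theta_j=2/\ell_j^2$ and $w(z)=w_\theta(z)=\exp(-\sum_j\theta_jz_j^2/2)$. The correlation equals $w(x)w(x')\exp(\sum_j\theta_jx_jx_j')$. The last factor is the reproducing kernel of the Fock space $\calF_\theta$ of entire functions $f=\sum f_\alpha z^\alpha$, in which
\[
\|f\|_\theta^2=\sum_\alpha\alpha!\,\theta^{-\alpha}|f_\alpha|^2,
\qquad |f(z)|\le\|f\|_\theta\, e^{\sum_j\theta_j|z_j|^2/2}.
\]
We use the two standard descriptions of kriging. First,
\begin{equation}\label{lam}
g(x)-\hg_n(x)=w(x)\lambda(g/w),\qquad \lambda(f)=f(x)-\sum_{i=1}^nu_if(X_i),
\end{equation}
where the real weights $u_i$ minimize the norm $\sigma$ of $\lambda$ on $\calF_\theta$ subject to $\lambda(Q/w)=0$ for $Q\in\calT$. Second, among the functions $h+Q/w$ with $h\in\calF_\theta$ and $Q\in\calT$ which interpolate $g/w$, the function $\hg_n/w$ has the smallest $\|h\|_\theta$.

\subsection{Convergence of moments}

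Let $d=1$. For $\zeta\in\C$ and $0<r<\infty$ define
\begin{align*}
U(\zeta)=U^\mu(\zeta)&=\int\log|\zeta-t|\,d\mu(t)-\max_{x\in D}\int\log|x-t|\,d\mu(t),\\
U_r(\zeta)&=-\frac1r\log\,\sup_{x\in D}\int\Bigl|\frac{x-t}{\zeta-t}\Bigr|^r d\mu(t).
\end{align*}
The function $U$ is continuous. The function $U_r$ is upper semicontinuous, is continuous off $D$, and tends to infinity with $|\zeta|$. Jensen's inequality gives $U_r\le U$.

\begin{theorem}\label{ThA}
Let $d=1$, let $D$ be an interval, $\calT=\{0\}$ and $0<r<\infty$.
\begin{itemize}
\item[(i)] Let $a>0$. Then $e^{(a-\eps)n}\|Y_n-Y\|_{L^r}\to0$ for every $\eps>0$ if and only if $g$ extends to $\{U_r<a\}$.
\item[(ii)] Let $g(x)=|x-\zeta|^{-2}$ with $\zeta\notin\R$. If $U(\zeta)>0$, then $\sup_D|\hg_n-g|\to0$ almost surely, exponentially fast. If $U_r(\zeta)<0$, then $\limsup_n\E|Y_n|^r=\infty$.
\item[(iii)] Both conditions in (ii) hold on a nonempty open set of points $\zeta$.
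\end{itemize}
\end{theorem}

For example, let $\mu$ be uniform on $[-1,1]$. For $y>0$,
\[
U(iy)=\tfrac12\log(1+y^2)+y\arctan\tfrac1y-\log2,\qquad
e^{-2U_2(iy)}=1+\frac{1-y^2}{y}\arctan\tfrac1y .
\]
Thus the surrogate of $1/(x^2+y^2)$ converges almost surely for $y>0.526$, which is Runge's classical threshold, while the threshold for mean square convergence is $y=1$. The surrogate of $1/(1+2x^2)$ converges uniformly almost surely and has unbounded second moments.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{ThA}]
\emph{Sufficiency in (i).} Let $f$ be the extension of $g/w$, and let $0<b<a$. Choose a cycle $\Gamma$ in $\{U_r<a\}$ which surrounds the compact set $\{U_r\le b\}\supset D$ and for which Cauchy's formula holds. Put $\omega_j(z)=\prod_{i\le j}(z-X_i)$ and $m_n=\min_\Gamma|\omega_n|$. Let $p=\sum_{j<n}c_j\omega_j$ be the polynomial interpolant of $f$. Hermite's formulas give
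\[
|f(x)-p(x)|\le C|\omega_n(x)|/m_n,\qquad |c_j|\le C^{n-j}/m_n .
\]
Multiplication by $z$ has norm $\sqrt{i/\theta}$ on the polynomials of degree less than $i$. Hence, for $j\le n$,
\[
\|\omega_j\|_\theta\le\prod_{i\le j}\bigl(\sqrt{i/\theta}+C\bigr)\le e^{C\sqrt n}(j!/\theta^j)^{1/2}.
\]
Also $\sigma=h(x)$ for a real $h$ with $\|h\|_\theta\le1$ which vanishes on the design. Rolle's theorem and Cauchy's estimate with radius $\sqrt{n/\theta}$ yield
\[
\sigma\le|\omega_n(x)|\sup_D|h^{(n)}|/n!\le|\omega_n(x)|\,e^{C\sqrt n}(\theta^n/n!)^{1/2}.
\]
Now $|\lambda(f)|\le|f(x)-p(x)|+\sigma\|p\|_\theta$ and $j!/n!\le1/(n-j)!$. Therefore
\[
\sup_D|\hg_n-g|\le e^{C\sqrt n}\max_D|\omega_n|\big/\min_\Gamma|\omega_n| .
\]
Up to constant factors, the maximum can be taken over a fixed grid of $O(n^2)$ points, by Markov's polynomial inequality. The minimum can be taken over $O(n)$ fixed points, since $\Gamma$ has positive distance from $D$. By independence, $\E|\omega_n(x)/\omega_n(\zeta)|^r\le e^{-rbn}$ for $x\in D$ and $\zeta\in\Gamma$. So
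\begin{equation}\label{onesup}
\E\sup_D|\hg_n-g|^r\le e^{-rbn+C\sqrt n}.
\end{equation}

\emph{Necessity in (i).} This part works for every real $a$. It uses the implication (i)$\Rightarrow$(ii) of Theorem~\ref{ThB}, which is proved independently, for all $d\ge1$, in Section~\ref{conv}.

Let $U_r(\zeta)<a$. Choose $x\in D$ such that $\varphi(t)=|x-t|/|\zeta-t|$ satisfies $\int\varphi^rd\mu>e^{-ra}$. Let $\varphi_T$ be $\varphi$ truncated to $[1/T,T]$, and put $z_T=\int\varphi_T^rd\mu$ and $d\nu=z_T^{-1}\varphi_T^rd\mu$. Let $H$ be the relative entropy of $\nu$ with respect to $\mu$. Since $U^\nu(x)\le0$,
\[
U^\nu(\zeta)+\frac Hr\le\int\log\frac{\varphi_T}{\varphi}\,d\nu-\frac{\log z_T}r
\le\frac{\int|\log\varphi|\,d\mu}{T^rz_T}-\frac{\log z_T}r<a
\]
for large $T$. Thus $\zeta$ lies in $O_\nu=\{U^\nu<a-H/r\}$.

By the law of large numbers for the likelihood ratio, events $A_n$ determined by $X,X_1,\dots,X_n$ satisfy $\PP_\nu(A_n)\le e^{n(H+\eps)}\PP_\mu(A_n)+o(1)$. Markov's inequality and the assumed moment bound give
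\[
\PP_\nu(|Y_n-Y|>e^{-bn})\to0\qquad\text{for all }b<a-H/r .
\]
Theorem~\ref{ThB}, applied to $\nu$, shows that $g$ extends to $O_\nu$.

Move a point vertically to the real axis and then horizontally to the nearest point of $D$. Along this path every $U^\nu$ is nonincreasing. So each component of $O_\nu\cap O_{\nu'}$ meets $D$ in an interval of positive length, and the extensions agree on it. Together they extend $g$ to $\{U_r<a\}$.

\emph{(ii).} For nonreal $\zeta$, the functions $\log\varphi$ are bounded above and bounded in $L^2(\mu)$, uniformly in $x$. Hence $\int\varphi^sd\mu\le1-sU(\zeta)+Cs^2$ for $0<s\le1$. If $U(\zeta)>0$, then $U_s(\zeta)=U_s(\bar\zeta)>0$ for small $s$, and \eqref{onesup} with the Borel--Cantelli lemma proves the first claim. If $U_r(\zeta)<0$ and $\limsup\E|Y_n|^r<\infty$, the necessity argument with $a=0$ extends $g$ to a connected open set containing $\zeta$ and a subinterval of $D$. This is impossible because $\zeta$ is a pole.

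\emph{(iii).} Choose $x\in D$ with $U(x)=0$ and a boundary point $\zeta_0\ne x$ of $\{U\le0\}$. The corresponding $\varphi$ is not $\mu$-almost everywhere constant, and $\int\log\varphi\,d\mu=0$. By the strict Jensen inequality, $U_r(\zeta_0)<0$. So the open sets $\{U_r<0\}$ and $\{U>0\}$ intersect.
\end{proof}

\section{Criteria for several input variables}

\subsection{Preliminaries}

Let $V_j$ be the space of complex polynomials in $d$ variables of degree at most $j$, and let $N_j=\dim V_j$. Rates are measured in terms of
\[
k=k_n=\min\{j:N_j>n\}\sim(d!\,n)^{1/d}.
\]
Let $\calL$ be the class of plurisubharmonic functions $\psi$ on $\C^d$ with $\psi\le\log(1+|z|)+O(1)$. By Vu \cite[Theorem 1.1]{Vu}, there is a unique $U\in\calL$ such that $U-\frac12\log(1+|z|^2)$ extends to a H\"older continuous function on projective space and
\[
(dd^cU)^d=\mu,\qquad\max_DU=0 .
\]
The Monge--Amp\`ere operator is normalized here to have total mass one. We call $U$ the potential of $\mu$. For $d=1$ it is the function of Section~2, and $k_n=n$.

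We need the following known facts.
\begin{itemize}
\item[(F1)] If $\psi\in\calL$ and $\psi\le U$ holds $\mu$-almost everywhere, then $\psi\le U$ on $\C^d$ \cite{BT}. In particular, $U$ is the weighted extremal function of $D$ for the weight $U|_D$.
\item[(F2)] The set $\calL_0=\{\psi\in\calL:\sup(\psi-U)=0\}$ is compact in $L^1_{\rm loc}$. If $\psi_j\to\psi$ in $\calL_0$, then $\psi_j\to\psi$ in $L^1(\mu)$ \cite{DN}, and $\limsup_j\sup_K(\psi_j-U)\le\sup_K(\psi-U)$ for compact $K$ (Hartogs' lemma).
\item[(F3)] If $\nu\le C\mu$ is a probability measure, the potentials of $(1-t)\mu+t\nu$ tend to $U$ uniformly as $t\to0$. Indeed, these measures have uniformly H\"older super-potentials, so their potentials are equicontinuous \cite{DN}, and every uniform limit is $U$ by uniqueness. See also \cite{DZ}.
\item[(F4)] Let $x_1,\dots,x_{N_j}\in D$ maximize $|\det(p_l(x_i))|\prod_ie^{-jU(x_i)}$, where $(p_l)$ is a basis of $V_j$. The empirical measures of these weighted Fekete points converge weakly to $\mu$ \cite{BBW}.
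\item[(F5)] For $x\in D$ and $\eps>0$ there are $j\ge1$ and $P\in V_j$ with $|P|\le e^{jU}$ on $D$ and $|P(x)|>e^{j(U(x)-\eps)}$ \cite{Si}.
\end{itemize}

\subsection{Convergence of moments}

In the next theorem the suprema are inside the expectation, and no stationarity in the parameter is required.

\begin{theorem}\label{ThB}
Let $d\ge2$ and $a\in\R$. If $a\le0$, assume that $g$ is the restriction of a function in $C^\infty(\R^d)$. The following are equivalent.
\begin{itemize}
\item[(i)] There is an $\ell$ such that $e^{(a-\eps)k_n}|Y_n(\ell)-Y|\stackrel{P}{\to}0$ for every $\eps>0$.
\item[(ii)] $g$ extends to $\{U<a\}$.
\item[(iii)] For every compact $\Lambda\subset(0,\infty)^d$, every $0<r<\infty$ and every $\eps>0$,
\[
\E\,\sup_{\ell\in\Lambda}\,\sup_{x\in D}\Bigl(e^{(a-\eps-U(x))k_n}\,|\hg_{n,\ell}(x)-g(x)|\Bigr)^r\to0 .
\]
\end{itemize}
The implication (i)$\Rightarrow$(ii) holds for all $d\ge1$, all $a\in\R$ and all continuous $g$.
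\end{theorem}

Let $a(g)$ be the supremum of those $a$ for which (ii) holds. Since $U\le0$ on $D$, the theorem shows that for $d\ge2$ and $a(g)>0$,
\[
\limsup_{n\to\infty}k_n^{-1}\log\|Y_n-Y\|_{L^r}=-a(g)\qquad\text{for every }0<r<\infty .
\]
In contrast to Theorem~\ref{ThA}, the exponent does not depend on $r$. If $a(g)<0$, then $Y_n$ is not even bounded in probability.

\section{Applications to surrogate models: Estimated scales and polynomial chaos}

\noindent\textbf{Kriging with estimated length scales}

\smallskip\noindent
Let $\widehat\ell_n$ be any estimator with values in a compact set $\Lambda\subset(0,\infty)^d$, for instance one obtained by maximum likelihood or cross-validation. It need not converge. Let $X^*$ be any $D$-valued input, possibly dependent on the design, and put $Y^*=g(X^*)$ and $Y_n^*=\hg_{n,\widehat\ell_n}(X^*)$.

\begin{corollary}
Let $d\ge2$, and assume one of the following for some fixed $\ell$.
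\begin{itemize}
\item[(i)] $e^{bk_n}|Y_n(\ell)-Y|\stackrel{P}{\to}0$ for some $b>0$. Equivalently, $g$ extends to a neighbourhood of $\{U\le0\}$.
\item[(ii)] $g$ is smooth, $Y_n(\ell)$ is bounded in probability, and $X^*$ takes its values in a compact subset of $\{U<0\}$.
\end{itemize}
Then $\E|Y_n^*-Y^*|^r\to0$ for every $0<r<\infty$. In particular, $\{|Y_n^*|^r:n\ge n_0(r)\}$ is uniformly integrable, and all moments of $Y_n^*$ converge to those of $Y^*$.
\end{corollary}

This is Theorem~\ref{ThB} with $a=b$ and $a=0$, respectively. For the product arcsine design on $[-1,1]^d$ we have $U(z)=\max_j\log|z_j+\sqrt{z_j^2-1}|$ and $\{U\le0\}=D$. With this design, (i) covers every simulator which is real analytic on the closed cube. The theorem leaves one borderline case open: when $a(g)=0$, it does not decide convergence for inputs approaching $\{U=0\}$.

\medskip
\noindent\textbf{Polynomial chaos collocation}

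\smallskip\noindent
For $n=N_j$, let $p_j\in V_j$ be the almost surely unique polynomial which interpolates $g$ on the design.

\begin{theorem}\label{ThC}
Let $d\ge2$. Suppose that the density of $\mu$ is bounded away from zero on an open ball $O$ on which $g$ is not a polynomial. Then $\E|p_j(X)|=\infty$ for every $j\ge1$.
\end{theorem}

So analyticity alone does not explain Theorem~\ref{ThB}. Moreover, for $\calT=\{0\}$ the predictor tends to $p_j$ as $\ell_1=\dots=\ell_d\to\infty$ \cite{Sc}. By Fatou's lemma $\sup_\ell\E|Y_n(\ell)|=\infty$ for $n=N_j$, so the restriction to compact $\Lambda$ cannot be dropped.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{ThC}]
Write $x=(x',x_d)$ and $N=N_j$. There is a real polynomial $\varphi(x')$ of degree exactly $j$ such that $g$ agrees with no element of $V_j$ on $S=O\cap\{x_d=\varphi(x')\}$. Otherwise each $g(x',\varphi(x'))$ would be a polynomial of degree at most $j^2$. Letting $\varphi$ tend to affine functions and using continuity, $g$ would be such a polynomial on every chord of $O$, and hence a polynomial on $O$.

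The only elements of $V_j$ vanishing on $S$ are the multiples of $P=x_d-\varphi(x')$. Choose $y_1,\dots,y_{N-1}\in S$ whose evaluations are independent on $V_j$. Choose $Q\in V_j$ interpolating $g$ there, and $y_N\in S$ with $g(y_N)\ne Q(y_N)$. When $X_i$ is close to $y_i$ for all $i<N$, there are $\widetilde P,\widetilde Q\in V_j$, close to $P,Q$, which respectively vanish and interpolate $g$ at these $X_i$. Then
\[
p_j=\widetilde Q+\frac{g(X_N)-\widetilde Q(X_N)}{\widetilde P(X_N)}\,\widetilde P .
\]
On a suitable small box around $y_N$, the numerator is bounded away from zero and $\widetilde P$ changes sign on every vertical segment through the box. So $1/|\widetilde P|$ is not integrable there. Since $\int|\widetilde P|\,d\mu>0$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{ThB}}

The implication (iii)$\Rightarrow$(i) is immediate. We prove the other two after some lemmas.

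\subsection{Notation and elementary bounds}

Fix a cube $B\subset\R^d$ whose interior contains $D$. Write
\[
\|f\|=\sup_B|f|,\qquad[f]_j=\sup_D|f|e^{-jU},
\]
and take $C^M$ norms over $B$. The parameter $\theta$ ranges over a compact subset of $(0,\infty)^d$. Constants $c,C$ may depend on fixed parameters, but not on $n,j,x,\theta$ or the design. Statements involving $n$ are meant for large $n$.

Let $j\ge1$ and $0\ne P\in V_j$. By (F1),
\begin{equation}\label{BW}
|P|\le[P]_j\,e^{jU}\quad\text{on }\C^d .
\end{equation}
The Remez inequality \cite{BG} states that $\|P\|\le(4d|B|/|A|)^j\sup_A|P|$ for measurable $A\subset B$. With H\"older's inequality and $c_*=1-1/q$, it gives
\begin{equation}\label{Remez}
\mu\bigl(|P|\le e^{-jt}\|P\|\bigr)\le Ce^{-c_*t},\qquad t\ge0 .
\end{equation}

Let $T_jf$ be the Taylor polynomial of $f$ of degree $j$ at the origin. We have
\begin{align}
\|P\|_\theta&\le C^j\sqrt{j!}\,\|P\|,&&P\in V_j,\label{e1}\\
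\|PR\|_\theta&\le(Cn)^j\|P\|_\theta\|R\|,&&P\in V_n,\ R\in V_j,\ j\le n,\label{e2}\\
\|f-T_jf\|_{C^M}&\le C^j(j!)^{-1/2}\|f\|_\theta,&&f\in\calF_\theta,\label{e3}\\
\|Q/w_\theta\|_{\theta'}&\le Ct^{-C}\|Q\|,&&Q\in\calT,\ \min_i(\theta_i'-\theta_i)\ge t\in(0,1].\label{e4}
\end{align}
The first two bounds hold because the coefficients of $R\in V_j$ have absolute sum at most $C^j\|R\|$. The third follows from the Cauchy--Schwarz inequality on a complex neighbourhood of $B$. For the fourth, the coefficient $a_\alpha$ of $z^{2\alpha}$ in $1/w_\theta$ satisfies $(2\alpha)!\,\theta^{-2\alpha}a_\alpha^2\le1$. So the squared norm is at most $C\|Q\|^2\sum_\alpha(1+|\alpha|)^C(1+ct)^{-|\alpha|}$.

Finally, put
\[
\Theta_n=1+\sup\{\|Q\|:Q\in\calT,\ \max_{i\le n}|Q(X_i)|\le1\}.
\]
A $1/t$-net of the unit sphere of $\calT$ and \eqref{Remez} give $\PP(\Theta_n>1+t)\le(3t)^{\dim\calT}(Ct^{-c})^n$ for $t\ge2$. Hence every moment of $\Theta_n$ is bounded for large $n$.

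\subsection{Polynomials on a random design}

\begin{lemma}\label{BM}
For $\eps>0$ there is $c(\eps)>0$ such that $\mu(|P|e^{-jU}>e^{-\eps j}[P]_j)\ge c(\eps)$ for all $j\ge1$ and $0\ne P\in V_j$.
\end{lemma}

\begin{proof}
The functions $j^{-1}\log(|P|/[P]_j)$ lie in $\calL_0$. If the claim failed, (F2) would give $\psi\in\calL_0$ with $\psi\le U-\eps$ $\mu$-almost everywhere. This contradicts (F1).
\end{proof}

\begin{lemma}\label{sampling}
Let $\eps,\delta>0$. For large $j$, with probability at least $1-e^{-cN_j}$,
\[
[P]_j\le e^{\eps j}\max_{i\le(1+\delta)N_j}|P(X_i)|e^{-jU(X_i)}\qquad\text{for all }P\in V_j .
\]
\end{lemma}

\begin{proof}
Put $N=N_j$. Take the points $x_i$ of (F4) and the basis $(L_l)$ with $L_l(x_i)e^{-jU(x_i)}=\delta_{il}$. By maximality and \eqref{BW}, the entries of $v(z)=e^{-jU(z)}(L_l(z))_{l\le N}$ have modulus at most one on $\C^d$. Let $\tau=e^{-\eps j}$, and for a finite list $S$ of points put
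\[
G(S)=\log\det\Bigl(\tau I+\sum_{y\in S}v(y)v(y)^*\Bigr).
\]
Bounding the trace gives $G(S)\le N\log(1+|S|)$. Adding a point increases $G$ by an amount between $0$ and $\log(1+N/\tau)\le2\eps j$. So replacing a point changes $G$ by at most $2\eps j$.

We first show that
\begin{equation}\label{meanG}
\E\,G(X_1,\dots,X_N)\ge-o(jN).
\end{equation}
Let $\xi_1,\dots,\xi_N$ have independent standard Cauchy coordinates, independent of the design, and let $h>0$. For a scalar Cauchy variable $\xi$, real $x$ and complex $z$,
\[
\E\log|x+h\xi-z|=\log\bigl|x-\operatorname{Re}z+i(h+|\operatorname{Im}z|)\bigr|\ge\log|x-z| .
\]
Apply this to the linear factors of $\det(L_l(y_i))$, one coordinate at a time. Since $G(y_1,\dots,y_N)\ge2\log|\det(v(y_i))|$, we obtain
\[
\E\,G\bigl((x_i+h\xi_i)_i\bigr)\ge-2jN\sup_{x\in D}\E|U(x+h\xi_1)-U(x)| .
\]
The supremum tends to zero with $h$.

Partition $B$ into finitely many cubes so small that the laws of $x+h\xi_1$ and $x'+h\xi_1$ are within $h$ in total variation whenever $x,x'$ share a cube. By (F4) and the law of large numbers, the $x_i$ can be matched with points $X_i$ in the same cube, apart from $o(N)$ of them on average. Coupling the matched pairs shows that $\E\,G((X_i+h\xi_i)_i)$ and $\E\,G((x_i+h\xi_i)_i)$ differ by at most $2\eps jN(h+o(1))$. Also, the law of $X_1+h\xi_1$ tends to $\mu$ in total variation as $h\to0$. A second coupling, followed by $h\to0$, proves \eqref{meanG}. By the bounded differences inequality, for each $\gamma>0$,
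\begin{equation}\label{lowG}
\PP\bigl(G(X_1,\dots,X_N)<-\gamma jN\bigr)\le e^{-cN}.
\end{equation}

Let $A_m=\sum_{i\le m}v(X_i)v(X_i)^*$, and let $a_m$ be a unit eigenvector for its smallest eigenvalue. Then $a_m^*v=Pe^{-jU}$ with $[P]_j\ge N^{-1/2}$. Call step $m+1$ a success if $|a_m^*v(X_{m+1})|^2\ge e^{-\eps j/2}/N$. By Lemma~\ref{BM} its conditional probability is at least $c_1=c(\eps/4)$. By Azuma's inequality, there are at least $c_1\delta N/2$ successes between $N$ and $m_1=\lfloor(1+\delta)N\rfloor$, except with probability $e^{-cN}$.

Suppose that the smallest eigenvalue of $A_{m_1}$ is at most $\tau$. The same then holds for every earlier $A_m$, and each success increases $G$ by at least
\[
\log\frac{e^{-\eps j/2}}{2N\tau}\ge\frac{\eps j}3 .
\]
Outside the event in \eqref{lowG} with $\gamma=c_1\delta\eps/12$, this contradicts $G\le N\log(1+m_1)$. Hence $A_{m_1}\ge\tau I$. For $P=\sum\bar a_lL_l$ we conclude that $[P]_j^2\le N|a|^2\le N\tau^{-1}a^*A_{m_1}a$, which proves the lemma.
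\end{proof}

\begin{lemma}\label{flat}
Put $A=3+2\max_D|U|$. For $\eps,\eta\in(0,1)$ there is $\delta'>0$ with the following property. Let $J\subset\{1,\dots,n\}$ be fixed with $|J|\ge n-2n^{3/4}$, and let $k^+=\lceil(1+\delta')k\rceil$. With probability at least $1-e^{-cn}$, every continuous $f$ which vanishes at $X_i$ for $i\in J$, and whose uniform distance on $D$ from $V_{k^+}$ is less than $e^{-Ak}[f]_k$, satisfies
\[
\mu\bigl(|f|<e^{k(U-\eps)}[f]_k\bigr)\le\eta .
\]
\end{lemma}

\begin{proof}
There is $\gamma\in(0,1)$ such that the following holds for $\psi\in\calL_0$. If every closed ball of radius $2\gamma$ centred in $D$ contains a point of $D$ where $\psi-U\ge-\gamma$, then $\mu(\psi-U<-\eps/4)\le\eta$. Otherwise take counterexamples with $\gamma\to0$. By Hartogs' lemma and upper semicontinuity, a limit of them equals $U$ on $D$. This contradicts convergence in $L^1(\mu)$.

Cover $D$ by finitely many closed balls $K$ of radius $\gamma$ centred in $D$. By (F3), choose $\delta>0$ so that the potential of each $\mu_K=(1-4\delta)\mu+4\delta\mu(\cdot\mid K)$ is within $\gamma/4$ of $U$. Choose $\delta'\le1/2$ so small that $\delta'\max_D|U|\le\eps/4$ and $|J|\ge(1-\delta)N_j$, where $j=k^+$.

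Generate $\lfloor(1+\delta)N_j\rfloor$ points from the mixture $\mu_K$, using the $X_i$, $i\in J$, for its first component. These suffice, except with probability $e^{-cn}$. Apply Lemma~\ref{sampling} to $\mu_K$ with $\gamma/2$. With probability at least $1-e^{-cn}$, for all $K$ and $P\in V_j$,
\[
[P]_j\le e^{\gamma j}\max\Bigl\{\max_{i\in J}|P(X_i)|e^{-jU(X_i)},\ \sup_{D\cap K}|P|e^{-jU}\Bigr\}.
\]

Let $P$ approximate $f$ as assumed. Then $[f-P]_j\le e^{-3k}[f]_k$ and $[P]_j\ge[f]_k/2$. The first entry of the maximum is at most $e^{-j}[P]_j$, so the second is at least $e^{-\gamma j}[P]_j$ for every $K$. The choice of $\gamma$ gives $|P|\ge e^{j(U-\eps/4)}[P]_j$ outside a set of measure at most $\eta$. There,
\[
|f|\ge e^{jU}\bigl(\tfrac12e^{-\eps k/2}-e^{-3k}\bigr)[f]_k\ge e^{k(U-\eps)}[f]_k .\qedhere
\]
\end{proof}

\subsection{The largest weights}

For $b\in\C^n$, let $b_{(1)}\ge b_{(2)}\ge\dots$ be the ordered moduli of its entries, with $b_{(m)}=0$ for $m>n$. The next lemma bounds the large entries in terms of the smaller ones. Its proof is a quantitative analogue of the Hilbert function inequality for Cayley--Bacharach sets \cite{GKR}. Kergin interpolation has been used to control clusters of points in moment bounds for critical points of Gaussian fields \cite{GS}.

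\begin{lemma}\label{sorted}
There are a constant $C_0$ and random variables $Z_{n,M}\ge0$, depending only on the design, with the following properties. Let $1\le M<m\le n+1$, $b\in\C^n$ and $\beta\ge0$. Suppose that
\[
\Bigl|\sum_ib_iR(X_i)\Bigr|\le\beta\|R\|\quad\text{for all polynomials $R$ of degree at most }C_0m^{1/d},
\]
and put
\[
K=\exp\bigl(C_0m^{1/d}\log(3n/m)+C_0\log^2n+Z_{n,M}\bigr)\,(\beta+b_{(m)}).
\]
\begin{itemize}
\item[(i)] $b_{(M)}\le K$.
\item[(ii)] If $C_0m^{1/d}\ge M$, then $|\sum_ib_ih(X_i)|\le C_MnK\|h\|_{C^M}$ for all $h\in C^M(B)$.
\item[(iii)] $\E Z_{n,1}=O(\log n)$. If $d\ge2$, then for every $p<\infty$ there is $M$ with $\sup_n\E e^{pZ_{n,M}}\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $1\le j\le n$. Let $\kappa\le Cj^{1/d}$ be the least integer with $N_\kappa\ge2j$. Consider a fixed index set $T$ of size $\min(2j-1,n)$. For $i\in T$ choose $Q_i\in V_\kappa$ with $\|Q_i\|=1$ which vanishes at the points of $T$ with smaller index and depends only on them. By \eqref{Remez}, the conditional expectation of $|Q_i(X_i)|^{-c_*/(2\kappa)}$ given those points is at most $C$. Summing over all such $T$, we find that
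\[
S_j=\max_T\Bigl(-\frac1\kappa\sum_{i\in T}\log|Q_i(X_i)|\Bigr)
\quad\text{satisfies}\quad\E e^{c_*S_j/2}\le(Cn/j)^{2j}.
\]
Thus $S_j\le Cj\log(3n/j)+H_j$, where $H_j\ge0$ and $\E e^{c_*H_j/2}\le2$.

Now let $T$ index the largest $|b_i|$. The triangular matrix $(Q_l(X_i))_{i,l\in T}$ has norm at most $2j$ and determinant at least $e^{-\kappa S_j}$ in modulus. So at most $j/3$ of its singular values are below $e^{-y}$, where $y=3\kappa S_j/j+6\log(2j)$. Hence there is a subspace $L\subset\C^T$ of codimension at most $j/3$ in which every unit vector is the vector of values of some $P\in V_\kappa$ with $\|P\|\le\sqrt{2j}\,e^y$.

Consider the vectors $v$ supported on the $j$ indices with largest $|b_i|$. The requirements $v\in L$ and $(b_iv_i)_i\in L$ are at most $2j/3$ linear conditions, so they have a solution with $|v|=1$. If $b_{(j)}>0$, let $v'$ be the normalization of $(b_iv_i)_i$. Then $\sum_{i\in T}b_iv_i\overline{v_i'}\ge b_{(j)}$. The design is real, so $v_i\overline{v_i'}=R(X_i)$ on $T$ for some $R\in V_{2\kappa}$ with $\|R\|\le2je^{2y}$. For $j<m$ the hypothesis applies to $R$ and gives
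\[
b_{(j)}\le2je^{2y}\bigl(\beta+nb_{(2j)}\bigr).
\]
Consequently,
\[
\beta+b_{(j)}\le\exp\bigl(Cj^{1/d}\log(3n/j)+C\log n+Cj^{1/d-1}H_j\bigr)\,(\beta+b_{(2j)}).
\]
Iterating over $j=M,2M,4M,\dots$ below $m$ proves (i), with
\[
Z_{n,M}=C\sum_{j=2^lM\le n}j^{1/d-1}H_j .
\]
The bound for $\E Z_{n,1}$ is clear. If $d\ge2$, the coefficients of the $H_j$ have sum at most $CM^{1/d-1}$. This is below $c_*/(2p)$ for large $M$, and convexity of the exponential proves (iii).

For (ii), let $y_0,\dots,y_{M-1}$ be the design points with largest $|b_i|$. The Kergin polynomial \cite{MM}
\[
R(x)=\sum_{l<M}\int_{\Delta_l}h^{(l)}(t_0y_0+\dots+t_ly_l)(x-y_0,\dots,x-y_{l-1})\,dt,
\]
where $\Delta_l$ is the standard simplex, interpolates $h$ at these points. It satisfies $\|R\|\le C_M\|h\|_{C^M}$, however close together the points are. Therefore
\[
\Bigl|\sum_ib_ih(X_i)\Bigr|\le\beta\|R\|+nb_{(M)}\|h-R\|\le C_MnK\|h\|_{C^M}.\qedhere
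\]
\end{proof}

We also need a weighted Bernstein--Walsh approximation, obtained by the usual $\bar\partial$ argument.

\begin{lemma}\label{approx}
Let $g\in C^\infty(\R^d)$ be such that $g|_D$ extends to $\{U<a\}$. Let $\eps>0$ and $M\ge1$. For all $j\ge1$ and $\theta$ there are $P\in V_j$ and $v\in C^\infty(B)$ such that $g/w=P+v$ on $D$, $\|P\|\le C^j$, and
\[
|\partial^\alpha v|\le Ce^{j(U-a+\eps)}\quad\text{on }B,\qquad|\alpha|\le M .
\]
\end{lemma}

\begin{proof}
Let $G$ be the extension. Choose $\chi\in C_c^\infty(\{U<a\})$ equal to one on $\{U\le a-\eps/2\}$, and put $F=\chi G/w$. H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} gives a solution of $\bar\partial u=\bar\partial F$ with
\[
\int_{\C^d}\frac{|u|^2e^{-2jU}}{(1+|z|^2)^2}\le\int_{\C^d}|\bar\partial F|^2e^{-2jU}\le Ce^{-2j(a-\eps/2)}.
\]
The entire function $P=F-u$ satisfies $\int|P|^2(1+|z|^2)^{-j-2}<\infty$, so $P\in V_j$. Put $v=F+(1-\chi)g/w-P$ on $B$.

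Around $x\in B$ take a complex ball of fixed radius on which $U$ varies by at most $\eps/2$. The $L^2$ norm of $u$ on this ball is at most $Ce^{j(U(x)-a+\eps)}$. If $U(x)<a-\eps$, then $u$ is holomorphic on the ball and $v=u$, so Cauchy's estimates apply. Otherwise $e^{j(U(x)-a+\eps)}\ge1$. We then apply Cauchy's estimates to $P$, and the other terms of $v$ have bounded derivatives. The bound for $\|P\|$ follows from that for $v$.
\end{proof}

\subsection{Proof of (ii)$\Rightarrow$(iii)}

We may assume $r\ge1$. We may also assume $g\in C^\infty(\R^d)$, since for $a>0$ the extension is holomorphic near $D$. By Lemma~\ref{sorted}(iii), fix $M$ so that
\[
\Xi=\Theta_ne^{Z_{n,M}}\ge1
\]
has bounded moments of order $3r$. Note that $M$ is chosen before $\eps$. We estimate the functional $\lambda$ of \eqref{lam}, uniformly in $x$ and $\theta$.

\medskip\noindent
\emph{Step 1: A crude bound.}
If $\sigma>0$, let $h$ be the normalized Riesz representer of $\lambda$. The Lagrange conditions for the weights say that $f=h+Q/w$ vanishes on the design for some $Q\in\calT$. Hence
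\begin{equation}\label{dual}
\sigma=\lambda(f)=f(x),\qquad\|h\|_\theta=1,\qquad\|Q\|\le\Theta_n ,
\end{equation}
where the last bound follows from $|wh|\le1$ on $\R^d$. In particular $\sigma\le C\Theta_n$. By \eqref{e1}, Lemma~\ref{sorted} applies to $b=(u_i)$ with $m=n+1$ and $\beta=\Theta_ne^{Ck\log k}$. Almost surely, therefore,
\begin{equation}\label{crude}
|\lambda(\varphi)|\le\Xi\,e^{Ck\log k}\|\varphi\|_{C^M},\qquad\varphi\in C^M(B).
\end{equation}

\noindent
\emph{Step 2: Choice of parameters.}
Fix $\eps\in(0,1)$, and let $\delta>0$ be small in terms of $\eps$. By (F5) and compactness, there are finitely many $P_l\in V_{j_l}$ with $[P_l]_{j_l}\le1$ such that the sets $\{|P_l|>e^{j_l(U-\eps/4)}\}$ cover $D$. On $\R^d$ the function
\[
W=\sum_l|P_l|^{2\lfloor(1-2\delta)k/(2j_l)\rfloor}
\]
is a polynomial of degree at most $(1-2\delta)k$. For small $\delta$, \eqref{BW} and Cauchy's estimates give
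\begin{equation}\label{W}
|\partial^\alpha W|\le Ce^{k(U+\eps)}\ \text{ on }B\quad(|\alpha|\le M),\qquad
W\ge e^{k(U-\eps)}\ \text{ on }O,
\end{equation}
where $O\subset B$ is a fixed real neighbourhood of $D$. Put $j_0=\lfloor(1-\delta)k\rfloor$ and $j_*=\lfloor(1-\delta/2)k\rfloor$. For small $\delta$, Lemma~\ref{approx} with $\eps/2$ gives $g/w=P+v$ on $D$, where
\begin{equation}\label{Pv}
P\in V_{j_0},\qquad\|P\|\le C^k,\qquad|\partial^\alpha v|\le Ce^{k(U-a+\eps)}\ \text{ on }B\quad(|\alpha|\le M).
\end{equation}
Finally, choose $\eta>0$ so small that $m=\lceil3\eta n\rceil\le n$ satisfies
\begin{equation}\label{eta}
C_0m^{1/d}\le\delta k,\qquad C_0m^{1/d}\log(3n/m)\le\eps k .
\end{equation}

\noindent
\emph{Step 3: A good event.}
Split $\{1,\dots,n\}$ into fixed blocks $I$ with $n^{3/4}\le|I|\le2n^{3/4}$. Choose $O(n^d)$ parameters $\theta'$ such that each $\theta$ has one with $1/n\le\theta_l'-\theta_l\le2/n$ for all $l$. For each pair $(I,\theta')$, let $f_I$ attain
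\[
s_I=\max\{[f]_k:\|f\|_{\theta'}\le1,\ f(X_i)=0\text{ for }i\notin I\}.
\]
We choose $f_I$ as a function of the points outside $I$, so it is independent of the points in $I$.

Some nonzero element of $V_k$ vanishes on the design. By \eqref{BW} and \eqref{e1},
\begin{equation}\label{slow}
s_I\ge C^{-k}(k!)^{-1/2}.
\end{equation}
By \eqref{e3} and \eqref{slow}, $f_I$ satisfies the approximation hypothesis of Lemma~\ref{flat}. Combine that lemma with Hoeffding's inequality for the points in $I$. Except with probability $e^{-cn^{3/4}}$,
\begin{equation}\label{good1}
|f_I(X_i)|\ge s_Ie^{k(U(X_i)-\eps)}\quad\text{for all but $2\eta|I|$ indices }i\in I .
\end{equation}
Next apply Lemma~\ref{sampling} to $T_{j_*}f_I$ and the points outside $I$, and use \eqref{e3}. Except with probability $e^{-cn}$,
\begin{equation}\label{good2}
s_I\le C^k(j_*!)^{-1/2}.
\end{equation}
Let $\calE$ be the event that \eqref{good1} and \eqref{good2} hold for all pairs $(I,\theta')$. Then $\PP(\calE^c)\le e^{-cn^{3/4}}$.

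In the next two steps we work on $\calE$ and fix $x$, $\theta$ and the corresponding $\theta'$. By \eqref{e4}, the function $f$ in \eqref{dual} has $\|f\|_{\theta'}\le n^C\Theta_n$. Thus, for every block,
\begin{equation}\label{sig}
\sigma\le n^C\,\Xi\,s_Ie^{kU(x)}.
\end{equation}
Together with \eqref{good2} and \eqref{e1}, this gives
\begin{equation}\label{exact}
|\lambda(R)|\le\Xi\,e^{-ck\log k}\|R\|,\qquad R\in V_{j_0}.
\end{equation}

\noindent
\emph{Step 4: Most weights.}
Let $R$ have degree at most $C_0(|I|+1)^{1/d}$, which is $o(k/\log n)$. On $V_n$ the norms $\|\cdot\|_\theta$ and $\|\cdot\|_{\theta'}$ agree up to a constant factor. So \eqref{e2} gives $\|R\,T_nf_I\|_\theta\le e^{o(k)}\|R\|$. We estimate $\lambda(R\,T_nf_I)$ by \eqref{sig}. By \eqref{crude} and \eqref{e3},
\[
|\lambda(R(f_I-T_nf_I))|\le\Xi\,C^n(n!)^{-1/2}\|R\|,
\]
which is negligible by \eqref{slow}, because $k\log k=o(n)$. Hence
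\[
|\lambda(Rf_I)|\le\Xi\,e^{o(k)}s_Ie^{kU(x)}\|R\| .
\]
Also $|f_I(x)|\le s_Ie^{kU(x)}$. The vector with entries $u_if_I(X_i)/(s_Ie^{kU(x)})$ vanishes outside $I$. It therefore satisfies the hypothesis of Lemma~\ref{sorted}, with $|I|+1$ in place of $m$ and $\beta=\Xi e^{o(k)}$, and all but $M$ of its entries have modulus at most $\Xi^2e^{o(k)}$. By \eqref{good1},
\begin{equation}\label{most}
|u_i|\le\Xi^2e^{k(U(x)-U(X_i)+2\eps)}
\end{equation}
for all $i\le n$, with at most $2\eta n+Mn^{1/4}<m$ exceptions.

\medskip\noindent
\emph{Step 5: The remaining weights.}
Put $b_i=u_iW(X_i)e^{-kU(x)}$. By \eqref{W} and \eqref{most}, $b_{(m)}\le C\Xi^2e^{3\eps k}$. If $R$ has degree at most $\delta k$, then $WR\in V_{j_0}$, and \eqref{exact} gives
\[
\Bigl|\sum_ib_iR(X_i)\Bigr|=e^{-kU(x)}|W(x)R(x)-\lambda(WR)|\le C\Xi e^{\eps k}\|R\| .
\]
By \eqref{eta} and Lemma~\ref{sorted}(ii),
\[
\Bigl|\sum_ib_i\varphi(X_i)\Bigr|\le C\Xi^3e^{5\eps k}\|\varphi\|_{C^M},\qquad\varphi\in C^M(B).
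\]
Take $\varphi=\chi v/W$, where $\chi\in C_c^\infty(O)$ is fixed and equals one on $D$. By \eqref{W} and \eqref{Pv}, $\|\varphi\|_{C^M}\le Ce^{k(-a+(2M+2)\eps)}$. Since
\[
\lambda(g/w)=\lambda(P)+v(x)-e^{kU(x)}\sum_ib_i\varphi(X_i),
\]
we obtain on $\calE$, for all $x$ and $\theta$,
\[
|g(x)-\hg_n(x)|\le C\,\Xi^3e^{k(U(x)-a+(2M+7)\eps)}.
\]

\noindent
\emph{Step 6: Moments.}
On $\calE^c$ use \eqref{crude} and the Cauchy--Schwarz inequality. Altogether,
\[
\E\sup_{\ell,x}\bigl(e^{k(a-U(x))}|g(x)-\hg_{n,\ell}(x)|\bigr)^r
\le Ce^{(2M+7)r\eps k}+Ce^{Ck\log k-cn^{3/4}}.
\]
The last term tends to zero because $k=O(\sqrt n)$. As $\eps$ is arbitrary and $M$ does not depend on it, (iii) follows.\qed

\subsection{Proof of (i)$\Rightarrow$(ii)}\label{conv}

Here $d\ge1$, $g$ is continuous and $\theta$ is fixed. For $y\in\R^n$, let $f_y=h+Q/w$ be the interpolant of $y$ with smallest $\|h\|_\theta$.

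\medskip\noindent
\emph{Step 1: Interpolants are close to polynomials.}
We claim that for all $\delta,A'>0$, with probability tending to one,
\begin{equation}\label{nearpoly}
\|f_y-T_{\lceil(1+\delta)k\rceil}f_y\|\le e^{-A'k}\max_i|y_i|\qquad\text{for all }y .
\end{equation}
For each $i$ choose $Q_i\in V_k$ with $\|Q_i\|=1$ which vanishes at the other design points and depends only on them. By \eqref{Remez} and Markov's inequality, with probability tending to one, $|Q_i(X_i)|\ge e^{-k\sqrt{\log k}}$ for all but $o(n)$ indices.

Let $f\mapsto\sum_ib_if(X_i)$ have norm one on $\calF_\theta$. By \eqref{e1}, $|b_iQ_i(X_i)|\le C^k\sqrt{k!}$. Apply Lemma~\ref{sorted} with $M=1$, $\beta=C^k\sqrt{k!}$ and $m=\lceil\eta n\rceil$, where $\eta$ is so small that $C_0m^{1/d}\le k$. With probability tending to one, all such $b$ satisfy
\[
\sum_i|b_i|\le\sqrt{k!}\,e^{Ck\sqrt{\log k}}.
\]
By duality, every $y$ has an interpolant in $\calF_\theta$ whose norm is at most this quantity times $\max|y_i|$. By minimality, $\|h\|_\theta$ obeys the same bound. Moreover $\|Q\|\le\Theta_n(\|h\|_\theta+\max|y_i|)$. So \eqref{e4}, with $\theta_l'=\theta_l+1$, gives
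\[
\|f_y\|_{\theta'}\le\Theta_n\sqrt{k!}\,e^{Ck\sqrt{\log k}}\max_i|y_i| .
\]
Now \eqref{e3} proves \eqref{nearpoly}.

\medskip\noindent
\emph{Step 2: Adding one design point.}
Put $\Delta_n=(g-\hg_n)/w$. By minimality, $\hg_n$ is reproduced by the predictor with $n+1$ points. Therefore
\[
\Delta_n(X)-\Delta_{n+1}(X)=\Delta_n(X_{n+1})f(X),
\]
where $f=f_y$ for $n+1$ points and $y=(0,\dots,0,1)$. We have $[f]_k\ge e^{-kU(X_{n+1})}\ge1$. By \eqref{nearpoly} and Lemma~\ref{flat}, in which $\eta$ is arbitrary,
\[
|f(X)|\ge e^{k(U(X)-U(X_{n+1})-\eps)}
\]
with probability tending to one. By (i), also $|\Delta_n(X)-\Delta_{n+1}(X)|\le e^{k(\eps-a)}$ with probability tending to one. The event $\{U(X)>-\eps\}$ has positive probability and is independent of the design. Conditioning on it yields
\[
\PP\bigl(|\Delta_n(X_{n+1})|>e^{k(U(X_{n+1})-a+3\eps)}\bigr)\to0 .
\]

\noindent
\emph{Step 3: The extension.}
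For each $k$ take $n=N_k-1$, and fix a design for which \eqref{nearpoly} holds and the conditional probability of the last event is small. A diagonal choice of the parameters gives $\eps_k\to0$ and polynomials $P_k$ of degree at most $(1+\eps_k)k$ such that
\[
\mu\bigl(|g/w-P_k|>e^{k(U-a+\eps_k)}\bigr)\to0 .
\]
Choose $j=k+o(k)$ with $P_k,P_{k+1}\in V_j$. Lemma~\ref{BM} gives $[P_{k+1}-P_k]_j\le e^{-ak+o(k)}$. By \eqref{BW},
\[
|P_{k+1}-P_k|\le e^{k(U-a)+o(k)}
\]
locally uniformly on $\C^d$. So $wP_k$ converges locally uniformly on $\{U<a\}$ to a holomorphic function. The limit equals $g$ $\mu$-almost everywhere on this set and, by continuity, everywhere on $D\cap\{U<a\}$.\qed

\end{document}
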